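# Robust Constrained Binary Decision Making with Several Outlier Sources: The Worst-Case Number of Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained binary decision strategy accepts or rejects inputs so as to minimize a risk, subject to a lower bound on the true positive rate and upper bounds on the false positive rates of $m$ outlier sources. When all distributions are known, $m+1$ fixed scores serve every choice of the bounds. We show that this structure can be lost when the samples of just one source are perturbed adversarially. For every fixed $m$, we construct instances on which mixtures of linear threshold rules need $\Omega(\varepsilon^{-m(m+1)/(2m+1)})$ scores to solve the problem within $\varepsilon$ for all choices of the bounds. The instances use Euclidean perturbations in a dimension that depends on $\varepsilon$. We prove a matching upper bound for all instances described by submodular capacities, so the worst-case number of scores is determined up to a factor depending only on $m$.

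## 1 Introduction

Binary decision making (BDM) under constraints underlies hypothesis testing, selective classification and out-of-distribution (OOD) detection. Průša and Franc [14] treat a generic problem with two constraints, whose optimal strategies threshold a linear combination of two density ratios. The ratios do not depend on the constraint levels. They can therefore be learned once, after which each operating point requires tuning only a few scalars. The authors ask whether this picture extends to $m$ upper constraints, with a score that has $m+1$ parameters.

Two classical results point to a positive answer. The generalized Neyman–Pearson lemma [8] allows any finite number of constraints when the distributions are known. The Huber–Strassen theorem [11] allows uncertain distributions when there is one constraint. OOD detection calls for both extensions, because outliers come from several sources and their distributions are hard to specify.

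We show that the two extensions cannot be combined, and we determine the cost. Let

$$\alpha_m=\frac{m(m+1)}{2m+1}.$$

For fixed $m$ and uncertainty described by submodular capacities, mixtures of linear threshold rules need $\Theta(\varepsilon^{-\alpha_m})$ scores in the worst case to serve all operating points within $\varepsilon$. For two, three and four sources, the exponents are $6/5$, $12/7$ and $20/9$. The lower bound needs only one uncertain source, whose samples may be moved within a ball in a high-dimensional Euclidean space.

Section 2 reviews earlier results. Section 3 states the theorems, and Section 4 applies them to related tasks. The main proofs are in the appendices.

## 2 Examples of existing binary decision making problems

A strategy is a measurable function $c:\mathcal X\to[0,1]$ giving the probability of acceptance.

### 2.1 Known distributions

In selective classification with OOD data (SCOD), the optimal score combines the conditional risk with the OOD likelihood ratio [10, 13, 14]. With more constraints, the generalized Neyman–Pearson lemma gives a linear combination of the corresponding ratios, at least for interior constraint levels [8]. Charusaie and Samadi [6] extend this to more than two decisions.

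### 2.2 Uncertain distributions and one constraint

Suppose that the worst-case error probabilities are regular two-alternating (that is, submodular) capacities. Huber and Strassen [11] show that one score then yields minimax tests at all levels.

With three or more hypotheses, least favorable distributions of this kind need not exist; see the survey [9]. A combinatorial counterpart is that monotone parametric minimum cuts are nested for one parameter but can be exponentially many for two [1]. These results concern exact optimality. They do not determine how many scores approximate solutions require.

### 2.3 Adversarially perturbed outliers

In robust OOD detection [4], in-distribution samples are clean, while an outlier drawn from $Q$ may be moved by a distance of at most $\rho$. The false positive rate is

$$\int\sup_{\|x'-x\|\le\rho}c(x')\,dQ(x). \tag{1}$$

For an acceptance set $A$, this is the probability that a random ball meets $A$, which is a monotone submodular function of $A$. Pydi and Jog [15] use this link between adversarial risk and capacities.

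### 2.4 Summary

The best general upper bound we know from earlier work comes from polytope approximation. The convex hull of the achievable cost vectors lies in $\mathbb R^{m+2}$ and can be approximated with $O(\varepsilon^{-(m+1)/2})$ vertices [5]. Storing a few indicator scores for each vertex gives the same bound on the number of scores. We lower this exponent to $\alpha_m$ and show that it cannot be lowered further. We know of no published lower bound that is polynomial in $1/\varepsilon$.

## 3 Main result

A *capacity* on a measurable space $\mathcal X$ is a monotone set function $\nu$ with values in $[0,1]$ such that $\nu(\emptyset)=0$ and

$$\nu(A\cup A')+\nu(A\cap A')\le\nu(A)+\nu(A').$$

We write $\nu(c)=\int_0^1\nu(\{c>t\})\,dt$. This functional is convex in $c$ [7]. Expectations and the rate (1) are special cases.

An *instance with $m$ sources* consists of capacities $\nu_0,\dots,\nu_{m+1}$. They describe the risk, the $m$ false positive rates and the miss rate. An *operating point* $(\delta,\sigma_1,\dots,\sigma_m)$ defines the problem

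$$\inf_c\ \nu_0(c)\quad\text{s.t.}\quad 1-\nu_{m+1}(1-c)\ge\delta\quad\text{and}\quad \nu_i(c)\le\sigma_i,\ \ i=1,\dots,m. \tag{2}$$

When the capacities are measures, this is the extended problem (23) of [14], up to normalization. Put $\Phi(c)=(\nu_0(c),\dots,\nu_m(c),\nu_{m+1}(1-c))$. Identifying sets with their indicators, we have

$$\Phi(c)=\int_0^1\Phi(\{c>t\})\,dt. \tag{3}$$

Let $s:\mathcal X\to\mathbb R^d$ be a list of $d$ measurable scores. A *threshold rule* is a set $\{x:\langle a,s(x)\rangle\le b\}$, and a *mixture* is a convex combination of such rules. We call $s$ **$\varepsilon$-complete** if, at every feasible operating point, some mixture violates each constraint by at most $\varepsilon$ and exceeds the infimum in (2) by at most $\varepsilon$. The scores may depend arbitrarily on the instance, but not on the operating point.

**Theorem 1.** *For every $m\ge1$ there is a constant $C_m$ such that, for $0<\varepsilon<1$, every instance with $m$ sources has an $\varepsilon$-complete list of at most $C_m\varepsilon^{-\alpha_m}$ scores.*

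**Theorem 2.** *For every $m\ge1$ there is $c_m>0$ such that, for all sufficiently small $\varepsilon>0$, some instance with $m$ sources has no $\varepsilon$-complete list of fewer than $c_m\varepsilon^{-\alpha_m}$ scores. The instance has the following form:*

- *$\mathcal X$ is a Euclidean space whose dimension depends on $m$ and $\varepsilon$, and all distributions have finite support.*
- *The in-distribution, the conditional risk and $m-1$ of the sources are known exactly.*
- *The remaining source has the false positive rate (1) with $\rho=1$.*

The lower bound concerns representation. It holds even with complete knowledge of the instance and unlimited computation.

The next lemma reduces upper bounds to unconstrained problems.

**Lemma 1.** *Suppose that for every $\theta\in\mathbb R_+^{m+2}$ with $\max_i\theta_i=1$ and every measurable $A$, some threshold rule $A'$ satisfies $\langle\theta,\Phi(A')\rangle\le\langle\theta,\Phi(A)\rangle+\varepsilon$, where $\varepsilon\ge0$. Then $s$ is $\varepsilon'$-complete for every $\varepsilon'>\varepsilon$.*

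*Proof.* Let $\mathcal Z$ be the closure of $\operatorname{conv}\{\Phi(A'):A'\text{ a threshold rule}\}+\mathbb R_+^{m+2}$, and let $c$ be any strategy. If $\Phi(c)+\varepsilon\mathbf 1\notin\mathcal Z$, separation gives $\theta\ge0$ with $\max_i\theta_i=1$ and

$$\inf_{A'}\langle\theta,\Phi(A')\rangle>\langle\theta,\Phi(c)\rangle+\varepsilon.$$

By (3), some level set of $c$ then contradicts the assumption. Hence $\Phi(c)+\varepsilon\mathbf 1\in\mathcal Z$. Apply this to a nearly optimal feasible $c$ and use the convexity of each coordinate of $\Phi$. $\square$

**Proof technique.** Optimal sets are nested along every diagonal line in the space of Lagrange multipliers, so each such line costs one score. For Theorem 1, we show that random diagonal lines serve most regions of this space, and we serve the remaining regions individually. The volume estimate uses the relation between caps and their polars, in the spirit of [2].

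For Theorem 2, we force distinguished inputs to take arbitrarily prescribed decisions at $\Omega(\varepsilon^{-\alpha_m})$ operating points. When $m\ge2$, this number exceeds $1/\varepsilon$, so we cannot reserve outlier mass $\varepsilon$ for each operating point. The main device is a lookup table that reuses the same outlier mass for all its entries.

**Extensions.** We do not know the optimal exponent for Euclidean perturbations in a fixed dimension. We have not optimized the dependence of the constants on $m$.

## 4 General tasks

**Problem 1: Known distributions.** Suppose that the capacities have densities $q_0,\dots,q_{m+1}$ with sum $q$. The set $\{\sum_{i\le m}\theta_iq_i\le\theta_{m+1}q_{m+1}\}$ minimizes $\langle\theta,\Phi\rangle$. Outside the null set $\{q=0\}$, it is a threshold rule in the scores $q_0/q,\dots,q_m/q$. By Lemma 1, these $m+1$ scores are $\varepsilon$-complete for every $\varepsilon>0$. This is the classical baseline for Theorem 2.

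**Problem 2: Selective risk.** Suppose that the in-distribution $P=\nu_{m+1}$ and a conditional risk with values in $[0,1]$ are known. Replace the objective by $\nu_0(c)/P(c)$, and consider $\delta\ge\delta_0$ for a fixed $\delta_0\in(0,1)$. The worst-case number of scores remains $\Theta(\varepsilon^{-\alpha_m})$, with constants depending also on $\delta_0$.

For the upper bound, errors of $\varepsilon\le\delta_0/2$ in the numerator and denominator increase the ratio by at most $4\varepsilon/\delta_0$.

For the lower bound, add a distant input with in-distribution mass $\delta_0$ and zero risk, and include it in the sets $A_y$ of Appendix B. Suppose that $c$ solves the ratio problem within $\varepsilon$ at $\delta=P(A_y)$ and $\sigma_i=\nu_i(A_y)$. Following the rescaling in [14], put $c'=\min\{1,\delta/P(c)\}\,c$. This is again a mixture, and $\Phi(c')\le\Phi(A_y)+\varepsilon\mathbf 1$, which is all that the proof uses.

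**Problem 3: Nonlinear combinations.** Allow the strategy to be an arbitrary function of a fixed $b$-bit summary of the input. Then the instances of Theorem 2 require $b=\Omega(\varepsilon^{-\alpha_m})$. Indeed, every such strategy is a mixture of sets determined by the summary. These sets induce at most $2^b$ membership patterns, and the proof uses only this count (Lemma 2).

## 5 Conclusion

With known distributions, a constrained BDM problem splits into learning a few scores and tuning a few scalars. Under submodular uncertainty and $m$ false positive constraints, the same approach needs $\Theta(\varepsilon^{-m(m+1)/(2m+1)})$ scores in the worst case. One adversarially perturbed source in high dimension is enough to reach this bound. On such instances, any substantially shorter list of scores must depend on the operating point.

## References

[1] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50, 2022.

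[2] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[4] J. Bitterwolf, A. Meinke, and M. Hein. Certifiably adversarially robust detection of out-of-distribution data. In *NeurIPS*, 2020.

[5] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[6] M.-A. Charusaie and S. Samadi. A unifying post-processing framework for multi-objective learn-to-defer problems. arXiv:2407.12710.

[7] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5, 1954.

[8] G. B. Dantzig and A. Wald. On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics*, 22, 1951.

[9] M. Fauß, A. M. Zoubir, and H. V. Poor. Minimax robust detection: Classic results and recent advances. arXiv:2105.09836.

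[10] V. Franc, J. Paplhám, and D. Průša. SCOD: From heuristics to theory. In *ECCV*, 2024.

[11] P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[13] H. Narasimhan, A. K. Menon, W. Jitkrittum, and S. Kumar. Plugin estimators for selective classification with out-of-distribution detection. In *ICLR*, 2024.

[14] D. Průša and V. Franc. Constrained binary decision making. In *NeurIPS*, 2024.

[15] M. S. Pydi and V. Jog. The many faces of adversarial risk. In *NeurIPS*, 2021.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

[17] D. W. Tank and J. J. Hopfield. Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, 33, 1986.

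[18] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[19] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009.

## A Appendix (proof of Theorem 1)

In both appendices, $D=m+1$, and all unspecified constants depend only on $m$. It suffices to verify the assumption of Lemma 1 with error $O(\varepsilon)$ for $\varepsilon<1/2$, and then rescale $\varepsilon$.

Choose finitely many sets whose cost vectors are $\varepsilon$-dense among all vectors $\Phi(A)$. At the price of an error $O(\varepsilon)$, we consider only the finite algebra they generate.

Fix which coordinate of $\theta$ equals 1. We treat the $m+2$ choices separately and join the resulting lists of scores. Let $u\in\Omega=[0,1]^D$ consist of the other coordinates, with $\theta_{m+1}$ replaced by $1-\theta_{m+1}$ if it is among them. Then

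$$L_u(A):=\langle\theta,\Phi(A)\rangle=L_0(A)+\langle u,F(A)\rangle.$$

Here $F(A)\in[-1,1]^D$ is coordinatewise nondecreasing in $A$, and $L_u$ is submodular for $u\in\Omega$.

The minimizers of $L_u$ are closed under intersection. Let $A(u)$ be the smallest one, and write $F(u)=F(A(u))$ and $V(u)=L_u(A(u))$. We use the standard monotonicity property [18]

$$u\le u'\ \Longrightarrow\ A(u')\subseteq A(u). \tag{4}$$

To check it, put $A=A(u)$ and $A'=A(u')$. Then

$$L_{u'}(A\cap A')-L_{u'}(A')\le L_u(A\cap A')-L_u(A')\le L_u(A)-L_u(A\cup A')\le0.$$

For $g\in\mathbb R^D$, define

$$\operatorname{Reg}_u(g)=\max_{u'\in\Omega}\big[V(u')-V(u)-\langle g,u'-u\rangle\big].$$

This function is convex and nonnegative, and $\operatorname{Reg}_u-\operatorname{Reg}_{u'}$ is affine. The affine function $u''\mapsto L_{u''}(A(u'))$ dominates $V$ and equals it at $u'$. Therefore

$$\operatorname{Reg}_u(F(u'))=L_u(A(u'))-V(u). \tag{5}$$

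At the price of another error $O(\varepsilon)$, we need only serve $u\in\Omega_\varepsilon=[\varepsilon,1-\varepsilon]^D$. For such $u$, put

$$\mathcal C_u=\{g:\operatorname{Reg}_u(g)\le\varepsilon\},\qquad K_u=\{\Delta:|\langle\Delta,g-g'\rangle|\le\varepsilon/2\ \text{ for all }g,g'\in\mathcal C_u\}.$$

The set $\mathcal C_u$ contains the $\ell_1$-ball of radius $\varepsilon$ around $F(u)$. Taking $u'=u\pm\varepsilon e_i$ shows that $\mathcal C_u\subseteq[-2,2]^D$. John's theorem [12] gives a point $g_u$ and an origin-centered ellipsoid $E_u$ with

$$g_u+E_u\subseteq\mathcal C_u\subseteq g_u+DE_u.$$

Thus $K_u$ contains $\frac{\varepsilon}{4D}$ times the polar of $E_u$, and

$$\operatorname{vol}K_u\ge c\,\varepsilon^D/\operatorname{vol}E_u. \tag{6}$$

**Claim 1.1.** *If $\Delta\in K_u$, then $u+\Delta\in\Omega$ and $F(u+\Delta)\in\mathcal C_u$.*

*Proof of the claim.* Both $F(u)+\frac{\varepsilon}{u_i}e_i$ and $F(u)-\frac{\varepsilon}{1-u_i}e_i$ belong to $\mathcal C_u$. Hence $|\Delta_i|\le\frac12\min\{u_i,1-u_i\}$, which proves the first assertion.

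Let $g=F(u+\Delta)$. By (5) and the optimality of $A(u+\Delta)$, we have $\operatorname{Reg}_u(g)\le\langle\Delta,F(u)-g\rangle$. Suppose that $\operatorname{Reg}_u(g)=t\varepsilon$ with $t>1$. By convexity, $g'=F(u)+(g-F(u))/t$ lies in $\mathcal C_u$. Then $t\varepsilon\le t\langle\Delta,F(u)-g'\rangle\le t\varepsilon/2$, a contradiction. ■

**Claim 1.2.** *The orthogonal projection of $K_u$ along $\mathbf 1$ has $m$-dimensional volume at least $c\,\varepsilon^m(\operatorname{vol}E_u)^{-m/D}$.*

*Proof of the claim.* Let $t$ be maximal with $t\mathbf 1\in K_u$. By Claim 1.1, the box $u+[-t,t]^D$ lies in $\Omega$. For $u'$ in this box, (4) and Claim 1.1 give

$$\|F(u')-F(u)\|_1\le\langle\mathbf 1,F(u-t\mathbf 1)-F(u+t\mathbf 1)\rangle\le\frac{\varepsilon}{2t}.$$

Consequently,

$$V(u')\ge V(u)+\langle F(u'),u'-u\rangle\ge V(u)+\langle F(u),u'-u\rangle-\varepsilon/2.$$

Maximizing over the box shows that $t\|g-F(u)\|_1\le3\varepsilon/2$ for every $g\in\mathcal C_u$. Hence $[-t/6,t/6]^D\subseteq K_u$, and $t\le3(\operatorname{vol}K_u)^{1/D}$.

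Since $K_u$ is convex and symmetric, its chords parallel to $\mathbf 1$ have length at most $2t\sqrt D$. Its projection therefore has volume at least $\operatorname{vol}K_u/(2t\sqrt D)\ge c(\operatorname{vol}K_u)^{m/D}$. Now apply (6). ■

Choose a maximal set $J\subseteq\Omega_\varepsilon$ for which the ellipsoids $g_j+\frac12E_j$, $j\in J$, are disjoint. Each has volume at least $c\varepsilon^D$ and lies in $[-2,2]^D$. So $J$ is finite, and

$$\sum_{j\in J}\operatorname{vol}E_j\le8^D. \tag{7}$$

**Claim 1.3.** *For every $u\in\Omega_\varepsilon$ there is $j\in J$ such that $\operatorname{Reg}_u\le4(D+1)\varepsilon$ on $\mathcal C_j$.*

*Proof of the claim.* By maximality, there are $j\in J$ and $g\in\mathcal C_u\cap(g_j+\frac12E_j)$. The function $a=\operatorname{Reg}_u-\operatorname{Reg}_j+\varepsilon$ is affine. It satisfies $a\ge\operatorname{Reg}_u\ge0$ on $\mathcal C_j$, and $a(g)\le2\varepsilon$.

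Nonnegativity on $g_j+E_j$ bounds the absolute value of its linear part on $E_j$ by $a(g_j)$. Thus $a(g_j)\le2a(g)\le4\varepsilon$, and $a\le4(D+1)\varepsilon$ on $g_j+DE_j$. ■

We can now choose the scores. Draw $n=\lceil\varepsilon^{-\alpha_m}\rceil$ independent lines parallel to $\mathbf 1$, uniformly over the projection of $\Omega$. By Claim 1.2 and the inequality $e^{-x}\le Cx^{-D/m}$, they all miss $j+K_j$ with probability at most

$$\exp\!\big(-cn\varepsilon^m(\operatorname{vol}E_j)^{-m/D}\big)\le Cn^{-D/m}\varepsilon^{-D}\operatorname{vol}E_j.$$

By (7), some choice of lines misses at most $Cn^{-D/m}\varepsilon^{-D}=O(\varepsilon^{-\alpha_m})$ of these regions. Add a diagonal line through each missed point $j$.

By (4), the sets $A(u')$ along any one line form a finite chain. They are all threshold rules of a single score, namely the number of sets in the chain that omit $x$.

Given $u\in\Omega_\varepsilon$, take $j$ from Claim 1.3 and a point $u'\in j+K_j$ on one of the lines. Claim 1.1 and (5) give $L_u(A(u'))\le V(u)+4(D+1)\varepsilon$. Lemma 1 completes the proof. $\square$

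## B Appendix (proof of Theorem 2)

We begin with a standard counting argument.

**Lemma 2.** *Let $Y$ have $n\ge12$ elements, and let $x_\beta$ be an input for each $\beta\in\{0,1\}^Y$. Suppose that any $n$ sets from a family $\mathcal H$ induce at most $e^{n/16}$ membership patterns. Then, for any mixtures $c_y$ of sets from $\mathcal H$,*

$$\frac1{n2^n}\sum_{y,\beta}|c_y(x_\beta)-\beta(y)|\ge\frac18.$$

*The assumption holds for threshold rules in $d\le n/100$ scores.*

*Proof.* The left side is affine in each $c_y$, so we may assume that each $c_y$ is a set. By Hoeffding's inequality, a uniform $\beta$ is within Hamming distance $n/4$ of a given pattern with probability at most $e^{-n/8}$. Hence at least half of all $\beta$ are farther than $n/4$ from every induced pattern. This proves the inequality.

Any $d+1$ affine functions on $\mathbb R^d$ have a nontrivial linear combination that is constant. The sign pattern of its coefficients and the opposite pattern cannot both be realized. So no $d+1$ threshold rules induce all patterns. Sauer's lemma [16] then bounds the number of patterns by $(en/d)^d\le(100e)^{n/100}\le e^{n/16}$. $\square$

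**Parameters.** Fix an integer $N\ge4$, and put

$$B=8N,\qquad T=N^m,\qquad\Lambda=B^{m+1}.$$

Coordinates of $\mathbb R^D$ are indexed by $0,\dots,m$. Let $Y$ consist of all vectors $y$ with

$$y_t=\sum_{\ell=0}^my_{t,\ell}B^\ell,\qquad y_{t,\ell}\in\{0,\dots,N-1\},\qquad y_{t,t}=0.$$

Each coordinate has $T$ possible values, and $n=|Y|=N^{m(m+1)}$.

**Systems.** A *system* has finitely many variables $k_i$, each ranging over a finite set of reals. Variable $i$ has a mass $p_i>0$ and a direction $w_i\in[-2,2]^D$ whose coordinates sum to 1. The energy at $u\in\mathbb R^D$ is

$$H_u(k)=\sum_i\theta_i(k_i)-\varphi(k)-\sum_ip_ik_i\langle w_i,u\rangle.$$

Here $\varphi$ is a *box sum*, meaning a nonnegative combination of the indicators $\mathbf 1\{k\le k^\circ\}$. Box sums are closed under sums and products, and every nonnegative nonincreasing function of one variable is a box sum.

We call a system *admissible* if

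- $\sum_ip_i(\max k_i-\min k_i)=O(T)$,
- each $\theta_i$ is $O(\Lambda p_i)$-Lipschitz, and
- $\max\varphi=O(\Lambda T)$.

For each $\beta\in\{0,1\}^Y$, we will build an admissible system with a binary variable that must equal $\beta(y)$ at a parameter $u(y)$. We will then turn these systems into one BDM instance.

### B.1 A decoder

The first part of the system recovers $y$ from $u=y$. Its digit variables resemble the analog-to-digital converter of [17]. It has three kinds of variables.

1. *Rank variables.* For $t=0,\dots,m$, the variable $z_t\in\{0,\dots,T-1\}$ has mass 1 and direction $e_t$. List the possible values of $y_t$ as $a_{t,0}<\dots<a_{t,T-1}$, and put $\theta_t(z_t)=\sum_{j=1}^{z_t}(a_{t,j}-\frac12)$. The target value of $z_t$ is the index of $y_t$ in this list.

2. *Digit variables.* For each level $\ell=1,\dots,m$ and each $t\ne\ell$, there are two variables. The variable $k^+_{t,\ell}\in\{0,\dots,N-1\}$ has direction $e_t$ and target $y_{t,\ell}$. The variable $k^-_{t,\ell}\in\{1-N,\dots,0\}$ has direction $2e_\ell-e_t$ and target $-y_{t,\ell}$. Both have mass
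$$p^{(\ell)}=16\Big(1+2mN\sum_{1\le\ell'<\ell}p^{(\ell')}\Big)=O(N^{\ell-1}).$$

3. *The probe.* The variable $z_*\in\{0,1\}$ has mass 1 and direction $e_0$.

Write $\ell_i$ for the level of variable $i$, with level 0 for the rank variables and the probe. Let $k^y$ be the target state, with $z_*=0$. For a digit variable or the probe, define

$$\pi_i(k)=-\sum_{\ell>\ell_i}B^\ell\sum_{t\ne\ell}\big[(w_{i,t})_+\,k^-_{t,\ell}+(-w_{i,t})_+\,k^+_{t,\ell}\big].$$

The decoder energy is

$$Q_u(k)=\sum_t\theta_t(z_t)+\sum_{i\text{ digit}}p_i\Big(\tfrac12B^{\ell_i}k_i^2+k_i\pi_i(k)\Big)+z_*\pi_*(k)-\sum_ip_ik_i\langle w_i,u\rangle.$$

This system is admissible. Its total mass is $O(T)$, and the displayed one-variable terms have the required slopes. Each cross term has the form $-\eta k_ik_j$, where $\ell_i<\ell_j$, $p_i\le p_j$ and $0\le\eta\le2p_iB^{\ell_j}$. It equals $-\eta(\max k_i-k_i)(\max k_j-k_j)$ plus an affine function with slopes $O(\Lambda p_i)$. The subtracted product is a box sum bounded by $O(\Lambda T)$.

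For a state $k$, put

$$\Delta=k-k^y,\qquad\mathcal D=\sum_{i\ne*}p_iB^{\ell_i}\Delta_i^2.$$

**Claim 2.1.** *We have $Q_y(k)-Q_y(k^y)\ge\mathcal D/8$. If $\mathcal D=0$, the difference is zero for both values of the probe.*

*Proof of the claim.* The numbers $a_{t,j}$ are distinct integers, so a rank variable contributes at least $\frac12+\frac32+\dots+(|\Delta_i|-\frac12)=\Delta_i^2/2$.

Let $y^{\le\ell}$ be $y$ with all digits above level $\ell$ removed. By construction,

$$\langle w_i,y\rangle-\pi_i(k^y)=\langle w_i,y^{\le\ell_i}\rangle.$$

For the probe, this equals $y_{0,0}=0$. For a digit variable of level $\ell$, it differs from $B^\ell k_i^y$ by at most $B^\ell/4$. This is because $y_{\ell,\ell}=0$, and the lower digits contribute between 0 and $B^\ell/8$ to each coordinate.

Therefore, if every $\pi_i(k)$ is replaced by $\pi_i(k^y)$, the probe contributes zero and a digit variable contributes at least

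$$p_iB^{\ell_i}\big(\Delta_i^2/2-|\Delta_i|/4\big)\ge p_iB^{\ell_i}\Delta_i^2/4.$$

The error caused by this replacement is $\sum_ip_ik_i\pi_i(\Delta)$. In that sum, the coefficient of a level-$\ell$ difference $\Delta_j$ has absolute value at most

$$2B^\ell\Big(1+2mN\sum_{1\le\ell'<\ell}p^{(\ell')}\Big)=p^{(\ell)}B^\ell/8.$$

The claim follows from $|\Delta_j|\le\Delta_j^2$. ■

### B.2 A lookup table

We next express an arbitrary table by minimizing over auxiliary variables, up to a smooth correction. Such representations are standard for submodular functions [19]. Our construction uses translates of a lattice paraboloid, with strict convexity selecting one point from each translate, a device that goes back to [3].

Put $r=m+2$, and let

$$z=(z_0,\dots,z_m,z_*)\in Z=\{0,\dots,T-1\}^D\times\{0,1\}.$$

Let $M=\sum_ip_ik_i$, summed over all decoder variables, so that $|M|=O(T)$. Define

$$W=\{-2T,\dots,2T\}^r,\qquad\omega(a)=\prod_t\big(1-|a_t|/T\big)_+\quad(a\in\mathbb Z^r).$$

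Then $\sum_a\omega(a)=T^r$, and $a+j\in W$ whenever $\omega(a)>0$ and $j\in Z$. For $b\in W$, put

$$G(M)=-C_0T^2e^{-M/T},\qquad F_b(k)=\langle b,z\rangle+G(M)+T^2\omega(b-z).$$

**Claim 2.2.** *If the constant $C_0$ is large enough, every $-F_b$ is a box sum.*

*Proof of the claim.* A function of one variable has an expansion in the indicators $\mathbf 1\{k_i\le k_i^\circ\}$. At the largest value of $k_i^\circ$, the coefficient is the value of the function. Elsewhere, it is the decrease of the function over the next step. For a product of functions of different variables, these coefficients multiply.

All coefficients of $e^{-p_ik_i/T}$ are positive, and the one at the largest value is at least a positive constant. For a coordinate of $z$, the other coefficients are at least $c/T$.

Both $\omega(b-z)$ and $b_tz_t/T^2$ are products of functions of single coordinates of $z$, each bounded by 2 and $(2/T)$-Lipschitz. They are constant in the digit variables. The number of decoder variables depends only on $m$. Hence their coefficients are bounded in absolute value by a constant times the corresponding coefficients of $e^{-M/T}$. ■

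For $\|u\|_\infty\le2\Lambda$, write $\bar u=T^2u_0/\Lambda$. Choose $L=O(T^2)$ so that $|\langle b,z\rangle+G(M)+\bar u|\le L$ always holds, and introduce variables $\xi_b\in[-L,L]$ for $b\in W$. Put $\gamma=\frac12(1+T^{-r-2}\sum_bb_0^2)=O(1)$. Given a table $h:Z\to[0,\frac12]$, define

$$\begin{aligned}I_u(k,\xi)={}&T^{-r-2}\sum_{b\in W}\Big(\tfrac12\xi_b^2+(L-\xi_b)F_b(k)-\bar u\,\xi_b\Big)\\&+T^{-r}\sum_{a:\,\omega(a)>0}\omega(a)\max_{j\in Z}\Big(\xi_{a+j}-\tfrac12\|j\|^2+h(j)\Big)+\gamma\|z\|^2.\end{aligned}$$

**Claim 2.3.** *We have $\min_\xi I_u(k,\xi)=h(z)+\Gamma_u(M)$, where*

$$\Gamma_u(M)=L+|W|\,T^{-r-2}\Big(LG(M)-\tfrac12\big(G(M)+\bar u\big)^2\Big).$$

*Proof of the claim.* Choosing $j=z$ in every maximum gives a lower bound. The terms $\omega(b-z)\xi_b$ then cancel, leaving

$$T^{-r-2}\sum_b\Big(\tfrac12\xi_b^2-\xi_b\big(\langle b,z\rangle+G+\bar u\big)+LF_b\Big)+h(z)+(\gamma-\tfrac12)\|z\|^2.$$

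This is minimized by $\xi_b=\langle b,z\rangle+G+\bar u$. Its minimum is the stated value, by the identities

$$\sum_bb=0,\qquad\sum_b\langle b,z\rangle^2=\|z\|^2\sum_bb_0^2,\qquad\sum_b\omega(b-z)=T^r.$$

At this choice of $\xi$, the expression inside each maximum equals $h(j)-\frac12\|j-z\|^2$ plus a term independent of $j$. Since $0\le h\le\frac12$, the choice $j=z$ attains the maximum. So the lower bound is attained. ■

The function $\Gamma_u$ does not depend on $h$. On the interval spanned by the values of $M$, we have $G=O(T^2)$, $G'=O(T)$ and $G''=O(1)$. Hence

$$|\Gamma_u'|=O(T),\qquad|\Gamma_u''|=O(1). \tag{8}$$

### B.3 Prescribing the decisions

**Claim 2.4.** *There are a constant $\kappa>0$ and parameters $u(y)\in[-2\Lambda,2\Lambda]^D$, $y\in Y$, with the following property. For every $\beta\in\{0,1\}^Y$ there is an admissible system in which, for all $y$, every state with $z_*\ne\beta(y)$ has energy at least $\min H_{u(y)}+\kappa/4$.*

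*Proof of the claim.* The ranks $(z_0,\dots,z_m)$ determine an element $y(z)\in Y$. Take

$$h(z)=\tfrac12\mathbf 1\{z_*\ne\beta(y(z))\},\qquad H_u=Q_u+\kappa I_u.$$

Let $M_y$ be the value of $M$ at $k^y$. We set $u(y)=y-\zeta\mathbf 1$, where $\zeta$ solves

$$\zeta=-\kappa\big(\Gamma_{y-\zeta\mathbf 1}(M_y+1)-\Gamma_{y-\zeta\mathbf 1}(M_y)\big).$$

By (8), for small $\kappa$ the right side is a continuous map of $[-\Lambda,\Lambda]$ into itself. A solution therefore exists, and we fix one independently of $\beta$.

The coordinates of each direction sum to 1, so $Q_{u(y)}=Q_y+\zeta M$. Claim 2.3 gives

$$\min_\xi H_{u(y)}=Q_y(k)+\kappa h(z)+\psi(M),\qquad\psi(M)=\zeta M+\kappa\Gamma_{u(y)}(M).$$

Here $\psi(M_y)=\psi(M_y+1)$ and $|\psi''|=O(\kappa)$. Write $M=M_y+z_*+e$, where $e=\sum_{i\ne*}p_i\Delta_i$ is an integer. By Cauchy–Schwarz and $p_i=O(B^{\ell_i})$, we have $e^2=O(\mathcal D)$. The remainder formula for linear interpolation yields

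$$|\psi(M)-\psi(M_y)|\le C\kappa\,|(z_*+e)(z_*+e-1)|\le2C\kappa e^2.$$

Fix $\kappa\le1/8$ so small that this is at most $\mathcal D/16$. By Claim 2.1,

$$\min_\xi H_{u(y)}-Q_y(k^y)-\psi(M_y)\ge\mathcal D/16+\kappa h(z).$$

The left side is zero when $\mathcal D=0$ and $z_*=\beta(y)$. If $z_*\ne\beta(y)$, then $\mathcal D\ge1$ or $h(z)=\frac12$, so it is at least $\kappa/2$.

Now restrict each $\xi_b$ to a finite grid in $[-L,L]$. By uniform continuity, a fine enough grid preserves a gap of $\kappa/4$.

It remains to check admissibility.

- The variable $\xi_b$ has direction $e_0$ and mass $\kappa T^{-r}/\Lambda$. These variables add $O(T^2/\Lambda)=O(T)$ to the total mass.
- The term $\kappa T^{-r-2}\xi_b^2/2$ has slope $O(\kappa T^{-r})$, as required. The term $\kappa\gamma\|z\|^2$ has slopes $O(T)$.
- By Claim 2.2, each $(L-\xi_b)(-F_b)$ is a box sum.
- Each maximum, subtracted from $L+1$, is the box sum
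$$\int_{-\infty}^{L+1}\mathbf 1\Big\{\xi_{a+j}\le t+\tfrac12\|j\|^2-h(j)\ \text{ for all }j\in Z\Big\}\,dt.$$

With their coefficients in $I_u$, these box sums total $O(T^2)=O(\Lambda T)$. ■

### B.4 The decision problem

Take disjoint copies of the $2^n$ systems. For each variable $i$ and each pair $v<v'$ of its consecutive values, create a point $x$ with

$$p(x)=(v'-v)p_i,\qquad w(x)=w_i,\qquad\theta(x)=\theta_i(v')-\theta_i(v).$$

Let $X$ be the set of these points, so that $p(X)=O(2^nT)$. The probe of system $\beta$ gives a single point $x_\beta$.

The points of each variable are linearly ordered. Call $A\subseteq X$ *closed* if it consists of an initial segment from each variable. Closed sets correspond to joint states of all the systems.

For $t=1,\dots,m$, put $R_t(x)=(2-w_t(x))p(x)\in[0,4p(x)]$. For $u=u(y)$, define

$$\mu_t=u_t-u_0+4\Lambda,\qquad\lambda=u_0+2\sum_{t=1}^m(u_t-u_0)+C_1\Lambda,$$

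$$\theta'(x)=\theta(x)-4\Lambda\sum_{t=1}^mR_t(x)+C_1\Lambda p(x).$$

Direct substitution gives

$$\theta(x)-p(x)\langle w(x),u\rangle=\theta'(x)+\sum_t\mu_tR_t(x)-\lambda p(x).$$

We have $0\le\mu_t\le8\Lambda$. For a large enough constant $C_1$, admissibility also gives

$$0\le\theta'(x)=O(\Lambda p(x)),\qquad\sum_t\mu_tR_t(x)\le\lambda p(x). \tag{9}$$

Define $f(A)=\sum_Sq_S\mathbf 1\{A\cap S\ne\emptyset\}$ using two kinds of weighted sets.

- For each $x$, take $x$ together with the later points of its variable, with weight $\theta'(x)$.
- For each term $q\,\mathbf 1\{k\le k^\circ\}$ in the box sum of a system, take the points of that system outside the closed set of $k^\circ$, with weight $q$. Discard the set if it is empty.

The function $f$ does not depend on $y$, and $f(X)=O(2^n\Lambda T)$. On closed sets,

$$\mathcal L_y(A)=f(A)+\sum_t\mu_tR_t(A)-\lambda p(A)$$

equals the total energy of the systems at $u(y)$, up to an additive constant.

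Replacing any $A$ by the smallest closed set containing it changes neither $f$ nor the decisions at the probes. By (9), it does not increase $\mathcal L_y$. Let $A_y$ minimize $\mathcal L_y$. Claim 2.4 now gives, for every $A\subseteq X$,

$$\mathcal L_y(A)-\mathcal L_y(A_y)\ge\frac\kappa4\sum_\beta|\mathbf 1_A(x_\beta)-\beta(y)|. \tag{10}$$

Identify $X$ with the standard basis of $\mathcal X=\mathbb R^{|X|}$. For nonempty $S\subseteq X$, put $o_S=\frac2{|S|}\sum_{x\in S}x$. Then

$$\|o_S-x\|^2=\begin{cases}1&\text{if }x\in S,\\1+4/|S|&\text{if }x\in X\setminus S.\end{cases}$$

So the closed unit ball around $o_S$ meets $X$ exactly in $S$. Define the instance as follows.

- The in-distribution is $p/p(X)$.
- The conditional risk is $R_1(x)/(8p(x))\in[0,\frac12]$, so $\nu_0=R_1/(8p(X))$.
- Sources $2,\dots,m$ have the known distributions $R_t/R_t(X)$.
- Source 1 emits $o_S$ with probability $q_S/f(X)$ and is perturbed as in (1).

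On subsets of $X$, we have $\nu_1=f/f(X)$. There, $\mathcal L_y$ equals a constant plus a nonnegative combination of the coordinates of $\Phi$, with coefficients $O(2^n\Lambda T)$. Moreover, $\Phi(A\cap X)\le\Phi(A)$ for every measurable $A\subseteq\mathcal X$.

Suppose that a list of $d$ scores is $\varepsilon$-complete. Apply completeness at the operating point given by the rates of $A_y$. We obtain a mixture $c_y$ with $\Phi(c_y)\le\Phi(A_y)+\varepsilon\mathbf 1$. Applying (10) to the sets $\{c_y>t\}\cap X$ and integrating with (3) gives

$$2^{-n}\sum_\beta|c_y(x_\beta)-\beta(y)|\le C\varepsilon\Lambda T\le C_2\,\varepsilon N^{2m+1}\qquad\text{for every }y\in Y.$$

Choose $N=\lfloor(16C_2\varepsilon)^{-1/(2m+1)}\rfloor$, which is at least 4 for small $\varepsilon$. The right side is then at most $1/16$, so Lemma 2 forces

$$d>\frac n{100}=\frac{N^{m(m+1)}}{100}\ge c_m\,\varepsilon^{-m(m+1)/(2m+1)}.\qquad\square$$
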